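# The Statistical Value of Marginal Independence in Structure Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known marginal independencies can be imposed on a causal graph as no-trek constraints. We determine how many samples such knowledge saves. We consider linear Gaussian models on $d$ variables with bounded degree, incoming edge weights of total size at most $\beta>1$, and local nondegeneracy conditions that allow unbounded variances. We show that if the low-dimensional marginals of two such models agree within a small constant tolerance, then their graphs are Markov equivalent or disagree about a marginal independence. Suppose that each marginal independence is supplied with probability $q$. Up to a factor $\log d$, the minimax sample size for recovering the equivalence class is $\beta^d$ for $q=0$ and $(d/\log d)^\gamma$ for $0<q<1$, where $\gamma=2\log\beta/\log\frac1{1-q}$. For $q=1$ it is of order $\log d$. A score-based method that only forbids edges between the supplied pairs needs exponentially many samples for every fixed $q<1$. Polynomially many samples still suffice when false pairs are supplied at any fixed rate below $q$.

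**Keywords:** Causal discovery, marginal independence, minimax rates, prior knowledge, treks

## 1 Introduction

Under faithfulness, the distribution of a causal model determines the Markov equivalence class of its graph. Prior knowledge of marginal independence therefore adds nothing to identifiability, and its statistical value must lie in the samples it saves. Bleile, Lumpp and Drton (2026) encode such knowledge as the absence of treks and call it NOTREKS information. In their experiments, a random fraction of the true pairs improves recovery, and trek constraints generally outperform the mere exclusion of edges. They leave the effect of incorrect pairs open.

The following two graphs show why trek constraints can be powerful:

$$
\begin{aligned}
G:&\quad b_1\to\cdots\to b_L\to\tilde b_L\to\cdots\to\tilde b_1, && a\to\tilde b_L,\\
G':&\quad b_1\leftarrow\cdots\leftarrow b_L\leftarrow\tilde b_L\leftarrow\cdots\leftarrow\tilde b_1, && a\to b_L.
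\end{aligned}\tag{1}
$$

If variance grows toward the middle of the path, distinguishing them takes exponentially many samples in $L$, even when no edge weight is small. However, any one of the $L$ independent pairs $\{a,b_i\}$ of $G$ excludes $G'$ when used as a trek constraint. Only $\{a,b_L\}$ does so when used as a forbidden edge.

In this work, we prove that every hard instance in a broad class of DAG models contains such a reversal (Theorem 4). This yields the following minimax sample sizes, up to constants, when each independent pair is supplied with probability $q$ (Theorem 6).

| Information | Necessary | Sufficient |
|---|---|---|
| $q=0$ | $\beta^d$ | $\beta^d\log d$ |
| $0<q<1$ | $(d/\log d)^\gamma$ | $(d/\log d)^\gamma\log d$ |
| $q=1$ | $\log d$ | $\log d$ |

The upper bounds are attained by minimizing a score under the trek constraints. We also prove an exponential separation from edge masking (Theorem 7) and a polynomial bound for partly incorrect information (Theorem 8). These results concern sample size. Our estimators use global optimization, and we do not claim that they can be computed efficiently.

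### 1.1 Related Work

Marginal independence orients the colliders of a polytree (Rebane and Pearl, 1987). The DAGs compatible with given marginal independencies are studied by Textor et al. (2015) and Deligeorgaki et al. (2024). Work on other background knowledge establishes identifiability and correctness under oracle tests (Meek, 1995; Schubert et al., 2026). To our knowledge, no minimax rate under marginal independence information was previously known.

High-dimensional guarantees for equivalence classes commonly assume strong faithfulness (Kalisch and Bühlmann, 2007), which is restrictive (Uhler et al., 2013), or bounded variances together with coefficient conditions for all orderings (van de Geer and Bühlmann, 2013). Optimal rates for polytrees are known in terms of the smallest relevant correlation (Lou et al., 2021; Wang et al., 2024; Gao et al., 2025). Like Lou et al., we obtain lower bounds from a weak correlation that hides a collider. In our class this correlation can be exponentially small, so the cited upper bounds are exponential or do not apply.

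Guarantees without condition numbers exist for undirected models (Misra et al., 2020) and for DAGs with equal error variances (Daskalakis et al., 2025). The latter work also uses a chain with growing variances as an example. We borrow from both the device of examining the union of two small sets, but we allow arbitrary unknown error variances. Our main combinatorial step is a local version of the Möbius relation between standard and characteristic imsets (Hemmecke et al., 2012).

## 2 Preliminaries

### 2.1 Graphical Concepts

Let $G$ be a DAG on $V=[d]$. We write $\operatorname{pa}$, $\operatorname{an}$ and $\operatorname{de}$ for parents, ancestors and descendants, counting each node among its own ancestors and descendants. Two nodes are joined by a *trek* exactly when they have a common ancestor. Two DAGs are Markov equivalent exactly when they have the same skeleton and v-structures (Verma and Pearl, 1990). Primed symbols refer to a second DAG $G'$.

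The *family* of $x$ is $\operatorname{fa}(x)=\operatorname{pa}(x)\cup\{x\}$. Distinct nodes in a common family are *moral neighbors*. If the skeleton has degree at most $\Delta$, each node has at most $\Delta^2$ moral neighbors. A set $T$ is a *subfamily* with *head* $h$ if $h\in T\subseteq\operatorname{fa}(h)$. The head is unique, being the last element of $T$ in every topological order.

We partition $V$ into *components* $C$, each with a set $P_C$ of outer parents. A *$C$-set* is a set $P_C\cup Q$, where $Q$ is a nonempty clique of $G[C]$. Process the nodes in topological order. If $\operatorname{pa}(x)$ is a $C$-set for an existing component $C$, add $x$ to $C$. Otherwise open a new component $\{x\}$ with outer parents $\operatorname{pa}(x)$. At most one existing component qualifies, because a $C$-set meets $C$ and no component opened later. By construction:

- **(C1)** $G[C]$ is connected, and $\operatorname{fa}(x)$ is a $C$-set for every $x\in C$.
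- **(C2)** If $\operatorname{pa}(x)$ is a $C$-set, then $x\in C$.
- **(C3)** $P_C$ lies in components opened before $C$.

These are the chain components of the essential graph (Andersson et al., 1997), but we use only (C1)–(C3). We call $C$ a *source component* if $P_C=\emptyset$. A source component contains all ancestors of its nodes.

### 2.2 Structural Equation Models

A *model* $(G,\Sigma)$ consists of a DAG and the covariance matrix of a vector satisfying

$$X_j=\sum_{i\in\operatorname{pa}(j)}w_{ij}X_i+\varepsilon_j,\qquad \varepsilon_j\sim\mathcal N(0,\sigma_j^2)\ \text{independent},\quad\sigma_j>0.$$

The normalized weights are $\theta_{ij}=w_{ij}\sigma_i/\sigma_j$. For $R\subseteq V$, let $K^R=(\Sigma_{RR})^{-1}$. The *spread* of a subfamily $T$ with head $h$ is

$$s(T)=\operatorname{Var}(X_h\mid X_{T\setminus h})/\sigma_h^2\geq1.$$

Families have spread one, and enlarging $T$ while keeping its head cannot increase the spread.

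**Definition 1 (Model class).** *The class $\mathcal M=\mathcal M_d(\Delta,\beta,\tau)$ consists of the models with the following properties.*

- **(M1)** *The skeleton has degree at most $\Delta$, and $\sum_{i\in\operatorname{pa}(j)}|\theta_{ij}|\leq\beta$ for all $j$.*
- **(M2)** *For every subfamily $T$, all distinct $y,z\in T$, and every $R\supseteq T$ with $|R|\leq2\Delta+1$, we have $\sigma_y\sigma_z|K^R_{yz}|\geq\tau/s(T)$.*
- **(M3)** *Every edge $\{y,z\}$ inside a source component has $s(\{y,z\})\leq1/\tau$.*

The class is invariant under rescaling of the variables, so standardization is allowed. Condition (M2) excludes near cancellation. It permits an association to be arbitrarily weak when an omitted parent has large variance. Condition (M3) holds automatically if the source components contain no triangles.

The class includes bounded-variance, strongly faithful models. If (M1) holds, $\operatorname{Var}(X_j)/\sigma_j^2\leq v$ for all $j$, and all d-connected partial correlations are at least $\rho$ in absolute value, then (M2) and (M3) hold with $\tau=\rho/v$. The next result gives members without any variance bound.

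**Proposition 2 (Members of the class).**

1. *A model that satisfies (M1), whose skeleton is a forest, and whose edges have $|\theta_{ij}|\geq\theta_0$ for some $\theta_0\in(0,1]$, belongs to $\mathcal M$ with $\tau=\theta_0^2$.*
2. *Let $G$ be any DAG with triangle-free source components. Draw the $\theta_{ij}$ independently with densities bounded by $m_0$, such that (M1) holds almost surely. With probability at least $1-\alpha$, the model belongs to $\mathcal M$ with $\tau=c\alpha^2d^{-4\Delta-2}$, where $c>0$ depends only on $\Delta,\beta,m_0$.*

All proofs are in the appendix. From now on we fix

$$\Delta\geq3,\qquad\beta>1,\qquad0<\tau\leq\min\{\beta-1,1/(2\beta)\}^2.$$

Constants may depend on these parameters and on the probabilities $p,q$ below, but not on $d$. In the upper bounds, their dependence on $1/\tau$ is polynomial.

### 2.3 Marginal Independence and Treks

Nodes without a trek between them are independent. Following Bleile et al. (2026), *NOTREKS information* is a set $H$ of trek-free pairs of the true DAG. A DAG is *feasible* if it has no trek between any pair in $H$.

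In the *random information model*, every trek-free pair enters $H$ with probability $q$, independently of the other pairs and of the data. Let $n^*(d,q)$ be the smallest $n$ for which some estimator, given $H$ and $n$ independent observations, returns the true equivalence class with probability at least $3/4$ for every model in $\mathcal M$.

## 3 Trek Constraints and Statistical Ambiguity

### 3.1 The Mirror Model

We first equip (1) with parameters. Let $L\geq2$, $v_1=1$, $v_{i+1}=\beta^2v_i+1$ and $t_i=v_i/v_{i+1}$. Identifying nodes with variables, define

$$
\begin{aligned}
b_{i+1}&=\beta b_i+\xi_i &&(1\leq i<L),\\
\tilde b_L&=-b_L+(\beta-1)a+\xi,\\
\tilde b_i&=\beta t_i\tilde b_{i+1}+\sqrt{t_i}\,\tilde\xi_i &&(1\leq i<L),
\end{aligned}\tag{2}
$$

where $a,b_1,\xi,\xi_i,\tilde\xi_i$ are independent standard Gaussians. The *mirror image* of this model exchanges $b_i$ and $\tilde b_i$ for all $i$. Its graph is $G'$ in (1), which has a different skeleton.

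**Lemma 3 (Mirror model).** *Model (2) and its mirror image satisfy (M1)–(M3). Their Kullback–Leibler divergence is at most $\beta^{4-2L}/2$.*

### 3.2 Rigidity

We compare covariance matrices on small sets of variables through

$$\delta(\Sigma,\Sigma')=\max_{u\neq0,\ |\operatorname{supp}u|\leq2\Delta+1}\left|\log\frac{u^\top\Sigma u}{u^\top\Sigma'u}\right|.$$

This distance is symmetric and satisfies the triangle inequality. Estimating $\Sigma$ to any constant accuracy in $\delta$ takes $O(\log d)$ samples, whatever its condition number.

**Theorem 4 (Rigidity up to marginal independence).** *There is a constant $c_0\in(0,1]$ with the following property. Let $(G,\Sigma),(G',\Sigma')\in\mathcal M$ satisfy $\delta(\Sigma,\Sigma')\leq c_0$, and suppose that $G$ and $G'$ are not Markov equivalent. Then $G$ has a source component $C$, a node $b\in C$, and a moral neighbor $a\notin C$ of $b$ such that:*

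1. *in $G$, there is no trek between $a$ and any node of $C$;*
2. *in $G'$, there is an edge $a\to b$, and $b$ is an ancestor of every node of $C$;*
3. *$\delta(\Sigma,\Sigma')\geq c_0\,\sigma_b/\sqrt{\Sigma_{bb}}$.*

Thus, after $O(\log d)$ samples, every remaining rival in $\mathcal M$ contradicts a true marginal independence. Moreover, the rivals that are hardest to reject with data contradict many independencies. By part 3, a very close rival requires a large variance at $b$. By (M1), this forces $C$ to be large, and the rival violates all $|C|$ pairs between $a$ and $C$.

## 4 Sample Complexity

### 4.1 Fixed Information

Let $S$ be the sample second-moment matrix, and define the score

$$\mathcal L(G')=\inf\{\delta(S,\Sigma'):(G',\Sigma')\in\mathcal M\},\tag{3}$$

with $\inf\emptyset=\infty$. Call $(a,b)$ *exposed* if the following hold in the true graph: $b$ lies in a source component $C$, the node $a$ is a moral neighbor of $b$ with no trek to $b$, and $H$ contains no pair $\{a,z\}$ with $z\in C$. Set

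$$\nu=\max\bigl(\{1\}\cup\{\Sigma_{bb}/\sigma_b^2:(a,b)\text{ exposed}\}\bigr).$$

**Theorem 5 (Recovery under trek constraints).** *Let $(G,\Sigma)\in\mathcal M$, and let $H$ be any NOTREKS information for $G$. For a constant $c$, each of the following holds with probability at least $1-\alpha$.*

1. *If $n\geq c\,\nu\log(d/\alpha)$, every minimizer of (3) over feasible DAGs is Markov equivalent to $G$.*
2. *If $n\geq c\,d^2\nu^2\log(d/\alpha)$, the same is true of the graph of every maximizer of the Gaussian likelihood over the feasible members of $\mathcal M$.*

At most $\Delta^2d$ well-chosen pairs give $\nu=1$. The theorem also shows when no information is needed: if the variances $\Sigma_{bb}/\sigma_b^2$ in source components are bounded, $O(\log d)$ samples suffice with $H=\emptyset$.

### 4.2 Random Information

**Theorem 6 (Minimax sample size).** *Fix $q\in[0,1]$. There are constants $c_1,c_2>0$ such that, for all large $d$,*

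$$
\begin{aligned}
c_1\beta^d&\leq n^*(d,0)\leq c_2\beta^d\log d,\\
c_1(d/\log d)^\gamma&\leq n^*(d,q)\leq c_2(d/\log d)^\gamma\log d\qquad(0<q<1),\\
c_1\log d&\leq n^*(d,1)\leq c_2\log d,
\end{aligned}
$$

*where $\gamma=2\log\beta/\log\frac1{1-q}$. Minimizing (3) over feasible DAGs attains all three upper bounds. The lower bounds already hold when the skeleton is a forest.*

The estimator does not need to know $q$. The theorem gives a threshold for high-dimensional recovery: $n=o(d)$ samples suffice if $q>1-\beta^{-2}$, and do not suffice if $q<1-\beta^{-2}$.

### 4.3 Edge Masking

*Edge masking* minimizes a score over the DAGs that have no edge between a pair in $H$. A score is *label invariant* if its value is unchanged when the nodes and the data columns are permuted together. BIC and both scores in Theorem 5 are label invariant.

**Theorem 7 (Edge masking needs exponentially many samples).** *Fix $q<1$. For all large $d$, there is a model in $\mathcal M$ with the following property. For every label-invariant score and every*

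$$n\leq\tfrac14\beta^{(1-q)d/3-7},$$

*edge masking has a minimizer outside the true equivalence class with probability greater than $1/4$.*

The same score, data and supplied pairs can therefore give polynomial sample complexity with trek constraints and exponential sample complexity with masking.

### 4.4 Partly Incorrect Information

Suppose now that every pair joined by a trek also enters $H$, independently, with probability $p$. Write $n^*(d,q,p)$ for the resulting minimax sample size, and let

$$B=-\log\left(\sqrt{pq}+\sqrt{(1-p)(1-q)}\right)$$

be the Bhattacharyya distance between the two Bernoulli laws.

**Theorem 8 (Incorrect pairs).** *Fix $0<p<q\leq1$. There are constants $c_1,c_2>0$ such that, for all large $d$,*

$$c_1(d/\log^2d)^{\log\beta/B}\leq n^*(d,q,p)\leq c_2\,d^{2\log\beta/B}\log d.$$

The estimator uses the data to form groups of pairs that must all have the same trek status. It tests each group using $H$ and imposes only the constraints that pass.

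## 5 Conclusion and Outlook

In the class $\mathcal M$, marginal independence resolves all structural ambiguity that remains after logarithmically many samples. Any fixed positive fraction of this information, supplied at random, reduces the minimax sample size from exponential to polynomial. The reduction survives random false statements, and edge masking cannot achieve it.

Several questions remain open. Theorem 6 leaves a factor $\log d$, and Theorem 8 leaves a factor two in the exponent. We have not shown that a polynomial-time method, or constrained BIC over all DAGs, attains these rates. Finally, without (M3), large conditional variances can occur inside source components, and we expect that conditional independence information is then needed.

## Appendix A: Proof of Rigidity

Throughout this appendix, $(G,\Sigma),(G',\Sigma')\in\mathcal M$ and $\delta=\delta(\Sigma,\Sigma')\leq c_0\leq1$. We decrease $c_0$ finitely many times. Every statement also holds with the two models exchanged.

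### A.1 Transfer of subfamilies

Let $\kappa=1+\Delta\beta^2$. By (M1), for $j\in R$,

$$K^R_{jj}\leq K^V_{jj}=\sigma_j^{-2}\Bigl(1+\sum_k\theta_{jk}^2\Bigr)\leq\kappa/\sigma_j^2.$$

Hence every conditional variance of $X_j$ given other variables is at least $\sigma_j^2/\kappa$. For $|R|\leq2\Delta+1$, we have $e^{-\delta}K^R\preceq K'^R\preceq e^\delta K^R$. Conditional variances within $R$ therefore agree in the two models up to a factor $e$, and

$$\sigma_y\sigma_z|K^R_{yz}-K'^R_{yz}|\leq(e^\delta-1)\kappa\leq2\kappa\delta.\tag{4}$$

Comparing conditional variances on $\operatorname{fa}(j)$ and $\operatorname{fa}'(j)$ gives

$$(e\kappa)^{-1}\leq\sigma_j'^2/\sigma_j^2\leq e\kappa.\tag{5}$$

**Lemma 9.** *Let $T$ be a subfamily of $G$ with head $h$.*

1. *In the regression of $X_h$ on $X_{T\setminus h}$, the coefficient of each $X_y$ has absolute value at least $\tau\sigma_h/\sigma_y$.*
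2. *Every $y\in\operatorname{pa}(h)$ satisfies $\operatorname{Var}(X_y\mid X_{T\setminus h})\leq\sigma_y^2s(T)/\tau^2$.*
3. *If $2\kappa\delta s(T)<\tau$, then $T$ is a subfamily of $G'$, and $s'(T)\leq e^2\kappa s(T)/\tau^2$.*

**Proof.** The coefficient in part 1 is $-K^T_{hy}/K^T_{hh}$, and $K^T_{hh}=1/(\sigma_h^2s(T))$. The claim follows from (M2).

Part 2 is trivial for $y\in T$. Otherwise, part 1 applied to $T\cup\{y\}$ gives

$$\operatorname{Var}(X_h\mid X_{T\setminus h})\geq(\tau\sigma_h/\sigma_y)^2\operatorname{Var}(X_y\mid X_{T\setminus h}).$$

For part 3, let $h'$ be the last element of $T$ in a topological order of $G'$. Put $R=T\cup\operatorname{pa}'(h')$, so $|R|\leq2\Delta+1$. If some $y\in T$ lies outside $\operatorname{fa}'(h')$, the local Markov property gives $K'^R_{yh'}=0$. This contradicts (M2) and (4). Thus $T$ is a subfamily of $G'$ with head $h'$. If $h'\neq h$, positive definiteness and (M2) give

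$$K^T_{h'h'}\geq\frac{(K^T_{hh'})^2}{K^T_{hh}}\geq\frac{\tau^2}{\sigma_{h'}^2s(T)}.$$

The resulting bound also holds if $h'=h$. Passing to $\Sigma'$ and using (5) bounds $s'(T)$. ∎

### A.2 A local Möbius identity

**Lemma 10.** *Let $C$ be a component of $G$, and let $T_0$ be a $C$-set with $|T_0|\geq2$. Then $T_0$ is a subfamily of $G'$. If $h'$ is its head in $G'$, then $\operatorname{fa}'(h')$ is a $C$-set.*

**Proof.** Rescale both models by the same diagonal matrix so that $\sigma_j=1$ for all $j$.

*Step 1: $T_0$ has bounded spread.* The set $T_0$ is a subfamily of $G$ with head $h\in C$. If $P_C=\emptyset$, then $s(T_0)\leq1/\tau$ by (M3). If $P_C\neq\emptyset$, the nodes of $C$ share a parent, so $|C|\leq\Delta$. For $x\in C$, (M1) bounds the conditional standard deviation by

$$\operatorname{sd}(X_x\mid X_{P_C})\leq1+\beta\max_{y\in\operatorname{pa}(x)\cap C}\operatorname{sd}(X_y\mid X_{P_C}),$$

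where an empty maximum is zero. Hence $\sqrt{s(T_0)}\leq1+\beta+\dots+\beta^{\Delta-1}$. In both cases, for small $c_0$, Lemma 9(3) shows that $T_0$ is a subfamily of $G'$ with spread bounded by a constant.

*Step 2: a set closed under the relevant parents.* Define

$$Y=\{x:T_0\subseteq\operatorname{pa}(x)\},\qquad Y'=\{x:T_0\subseteq\operatorname{pa}'(x)\},\qquad v(x)=\operatorname{Var}_\Sigma(X_x\mid X_{T_0}).$$

Apply Lemma 9(2) in each model to $T_0$ and to its subfamilies of the form $T_0\cup\{x\}$. Together with (5) and the comparison of conditional variances, this gives a constant $M\geq2$ such that:

- $v(y)\leq M$ for all $y\in\operatorname{pa}(h)\cup\operatorname{pa}'(h')$;
- $v(y)\leq Mv(x)$ if $x\in Y$ and $y\in\operatorname{pa}(x)$, or if $x\in Y'$ and $y\in\operatorname{pa}'(x)$.

Since $|Y\cup Y'|\leq2\Delta$, some interval $(M^k,M^{k+1}]$ with $0\leq k\leq2\Delta$ contains no value $v(x)$ with $x\in Y\cup Y'$. Set

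$$\Lambda=\{x:v(x)\leq M^{k+1}\},\qquad\mathcal J=\{T:T_0\subseteq T\subseteq\Lambda\}.$$

Then $\mathcal J$ contains $\operatorname{fa}(h)$ and $\operatorname{fa}'(h')$. Every $x\in Y\cap\Lambda$ has $v(x)\leq M^k$, so $\mathcal J$ also contains $\operatorname{pa}(x)$ and $\operatorname{fa}(x)$. The same holds in $G'$ for $x\in Y'\cap\Lambda$.

*Step 3: the graphs have the same subfamilies in $\mathcal J$.* Let $T\in\mathcal J$ be a subfamily of $G$ with head $x$. Either $x=h$ and $s(T)\leq s(T_0)$, or $x\in Y\cap\Lambda$ and $s(T)\leq v(x)\leq M^{2\Delta}$. In the same way, the subfamilies of $G'$ in $\mathcal J$ have bounded spread. For small $c_0$, Lemma 9(3) applies in both directions.

*Step 4: inversion.* For $F\in\mathcal J$, let $[F]$ be the function $T\mapsto\mathbf 1\{T\subseteq F\}$ on $\mathcal J$. These functions are linearly independent, since the inclusion matrix is unitriangular when sets are ordered by size. The function $[\operatorname{fa}(h)]$ indicates the subfamilies with head $h$. For $x\in Y\cap\Lambda$, the difference $[\operatorname{fa}(x)]-[\operatorname{pa}(x)]$ indicates those with head $x$. Step 3 therefore gives

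$$[\operatorname{fa}(h)]+\sum_{x\in Y\cap\Lambda}\bigl([\operatorname{fa}(x)]-[\operatorname{pa}(x)]\bigr)=[\operatorname{fa}'(h')]+\sum_{x\in Y'\cap\Lambda}\bigl([\operatorname{fa}'(x)]-[\operatorname{pa}'(x)]\bigr).\tag{6}$$

Define a linear functional by $\varphi[F]=1$ if $F$ is a $C$-set, and $\varphi[F]=0$ otherwise. Within $\mathcal J$, a subset of a $C$-set is a $C$-set. Hence $\varphi$ is nonpositive on every difference in (6).

On the left, each difference has value zero. Indeed, if $\operatorname{pa}(x)$ is a $C$-set, then so is $\operatorname{fa}(x)$, by (C2) and (C1). Also $\varphi[\operatorname{fa}(h)]=1$ by (C1). Applying $\varphi$ to (6) now gives $1\leq\varphi[\operatorname{fa}'(h')]$. ∎

### A.3 Source components

**Lemma 11.** *The graphs $G$ and $G'$ have the same moral neighbors. Every source component $C$ of $G$ has the following properties.*

1. *There is a node $b_C\in C$, called its root, such that $C\subseteq\operatorname{de}'(b_C)$ and $\operatorname{fa}'(y)$ is a $C$-set for every $y\in C\setminus\{b_C\}$.*
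2. *Every source component of $G'$ is equal to $C$ or disjoint from it.*

**Proof.** Families have spread one, so the first claim follows from Lemma 9(3).

By Lemma 10, every edge of $G[C]$ appears in $G'$ with some orientation, and the $G'$-family of the node it points to is a clique of $G[C]$. By acyclicity, some node of $C$ receives none of these edges. Suppose that there are two such nodes, and take a shortest path between them in $G[C]$. In $G'$, some interior node of this path has both of its path neighbors as parents. These parents are adjacent in $G[C]$, contradicting minimality. Hence there is exactly one such node, $b_C$. Following $G'$-parents from any other node of $C$ leads to $b_C$. This proves part 1.

Suppose that a source component $C'$ of $G'$ meets $C$. It contains all $G'$-ancestors of its nodes, so $b_C\in C'$. Process the other nodes $y\in C$ in a topological order of $G'$. Inductively, $\operatorname{pa}'(y)$ is a nonempty clique of $G'[C']$, so $y\in C'$ by (C2). Thus $C\subseteq C'$, and symmetry gives equality. ∎

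### A.4 Proof of Theorem 4

Call a non-source component $D$ of $G$ *preserved* if $\operatorname{fa}'(x)$ is a $D$-set for every $x\in D$. In that case, $P_D\subseteq\operatorname{pa}'(x)$ for all $x\in D$.

Let $U$ be the union of all source components and of the components opened before the first non-source component that is not preserved. If there is no such component, let $U=V$. By (C3), $U$ is closed under parents in $G$. Every node of $U$ other than a root also has all its $G'$-parents in $U$.

*Claim: some root has a $G'$-parent in $U$.* Suppose otherwise.

If $U\neq V$, let $D$ be the first non-source component that is not preserved, and choose $x\in D$ such that $\operatorname{fa}'(x)$ is not a $D$-set. By Lemma 10, $P_D\cup\{x\}$ is a subfamily of $G'$ whose head is not $x$. Its head is thus some $b\in P_D\subseteq U$. Since $b$ has the $G'$-parent $x\notin U$, it is the root of a source component $C$. Moreover,

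$$P_D\setminus\{b\}\subseteq\operatorname{pa}'(b)\cap U=\emptyset.$$

The first node of $D$ therefore has parent set $\{b\}$ in $G$. This is a $C$-set, contradicting (C2).

Hence $U=V$, and the roots have no $G'$-parents. For every component $C$ and every $x\in C$, both $\operatorname{fa}(x)$ and $\operatorname{fa}'(x)$ are now $C$-sets. It follows that every adjacency of $G'$ is one of $G$, and that all edges from $P_C$ to $C$ occur in both graphs. For an edge $\{x,y\}$ of $G[C]$, Lemma 10 makes $P_C\cup\{x,y\}$ a subfamily of $G'$. Its head is $x$ or $y$, because $P_C\subseteq\operatorname{pa}'(x)$. So $x$ and $y$ are adjacent in $G'$, and the skeletons agree.

In both graphs, the v-structures at $x\in C$ correspond exactly to the nonadjacent pairs in $P_C$. Thus $G$ and $G'$ are Markov equivalent, a contradiction. This proves the claim.

*Parts 1 and 2.* Choose a root $b=b_C$ with a $G'$-parent $a\in U$. Lemma 11 gives part 2 and shows that $a$ and $b$ are moral neighbors in $G$. We next show

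$$U\cap\operatorname{de}(C)\subseteq\operatorname{de}'(b)$$

by induction over the components. The inclusion holds for the nodes of $C$. Any other node on the left lies in a preserved component $D$ such that $P_D$ meets $\operatorname{de}(C)$. A node of this intersection belongs to $\operatorname{de}'(b)$ by induction, and it is a $G'$-parent of every node of $D$.

Since $G'$ is acyclic, $a\notin\operatorname{de}'(b)$, and therefore $a\notin\operatorname{de}(C)$. As $C$ contains all ancestors of its nodes, part 1 follows.

*Part 3.* Let $\rho'$ be the correlation of $X_a$ and $X_b$ under $\Sigma'$. Since $\Sigma_{ab}=0$, we have $|\rho'|\leq e^\delta-1\leq2\delta$. On the other hand, Lemma 9(1) for the subfamily $\{a,b\}$ of $G'$, together with $\Sigma'_{aa}\geq\sigma_a'^2$, gives

$$|\rho'|\geq\frac{\tau\sigma'_b}{\sqrt{\Sigma'_{bb}}}\geq\frac{\tau}{e\sqrt\kappa}\,\frac{\sigma_b}{\sqrt{\Sigma_{bb}}}.$$

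Taking $c_0\leq\tau/(2e\sqrt\kappa)$ completes the proof. For fixed $\Delta$ and $\beta$, every restriction on $c_0$ was polynomial in $\tau$. ∎

## Appendix B: Upper Bounds

We use the following standard bound (Vershynin, 2018, Theorem 4.6.1). For $n\geq k+t$ independent standard Gaussian vectors in $\mathbb R^k$, the sample second-moment matrix is within $c\sqrt{(k+t)/n}$ of the identity in operator norm with probability at least $1-2e^{-t}$. Whiten each block of at most $2\Delta+1$ variables and take a union bound. For $0<\eta\leq1$, this gives

$$n\geq c\,\eta^{-2}\log(d/\alpha)\quad\Longrightarrow\quad\mathbb P\bigl(\delta(S,\Sigma)<\eta\bigr)\geq1-\alpha.\tag{7}$$

The *depth* of a node is the number of edges in a longest directed path ending there. By (M1) and induction,

$$\sqrt{\Sigma_{bb}}/\sigma_b\leq\beta^\ell/(\beta-1)\qquad\text{if $b$ has depth less than $\ell$.}\tag{8}$$

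Every node of a source component $C$ has depth less than $|C|$.

### B.1 Proof of Theorem 5

Let $(G',\Sigma')\in\mathcal M$ be feasible with $\delta(\Sigma,\Sigma')<c_0/\sqrt\nu$. We show that $G'$ is equivalent to $G$. Otherwise, take $a,b,C$ from Theorem 4. The graph $G'$ has a trek between $a$ and each node of $C$, so none of these pairs is in $H$. Thus $(a,b)$ is exposed, and Theorem 4(3) gives the contradiction $\delta(\Sigma,\Sigma')\geq c_0/\sqrt\nu$.

For part 1, apply (7) with $\eta=c_0/(2\sqrt\nu)$. The true graph is feasible and has score below $\eta$. Every minimizer therefore carries a model $\Sigma'$ with $\delta(S,\Sigma')<\eta$. The triangle inequality completes the argument.

For part 2, let $\epsilon=\delta(S,\Sigma)$ and assume $\epsilon d\leq1$. Let $\Sigma'$ maximize the likelihood. Each precision matrix in $\mathcal M$ is a sum of positive semidefinite rank-one matrices supported on families. Consequently,

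$$\operatorname{tr}(\Sigma'^{-1}S)\geq e^{-\epsilon}\operatorname{tr}(\Sigma'^{-1}\Sigma),\qquad\operatorname{tr}(\Sigma^{-1}S)\leq e^\epsilon d.$$

The likelihood of $\Sigma'$ is at least that of $\Sigma$. Hence the eigenvalues $\mu_i$ of $e^{-\epsilon}\Sigma'^{-1}\Sigma$ satisfy

$$\sum_i(\mu_i-1-\log\mu_i)\leq(e^\epsilon-1+\epsilon)d\leq3\epsilon d.$$

All summands are nonnegative, so $\delta(\Sigma,\Sigma')\leq\epsilon+\max_i|\log\mu_i|\leq c\sqrt{\epsilon d}$. Apply (7) with $\eta$ a small constant multiple of $1/(d\nu)$. ∎

### B.2 Upper bounds in Theorem 6

For $q=1$, no pair is exposed, and Theorem 5 applies with $\nu=1$.

For $0<q<1$, put $\lambda=\log\frac1{1-q}$. A source component of size $m$ that has a node of depth at least $\ell$ also has nodes of each depth $0,\ldots,\ell-1$. Thus at most $m-\ell$ of its nodes have depth at least $\ell$, and there are at most $d/\ell$ such components. If $a$ has no trek to one node of the component, it has no trek to any of them. All $m$ pairs are then missing from $H$ with probability $(1-q)^m$. Therefore,

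$$\mathbb P\bigl(\text{some exposed $(a,b)$ has $b$ of depth}\geq\ell\bigr)\leq\frac{d\Delta^2}{\ell}\max_{m>\ell}(m-\ell)(1-q)^m\leq\frac{d\Delta^2}{q\ell}e^{-\lambda\ell}.$$

Take $\ell=\lceil\lambda^{-1}\log(d/\log d)\rceil+k$. For a sufficiently large constant $k$ and all large $d$, this probability is at most $1/8$. Outside this event, (8) gives $\nu\leq c(d/\log d)^\gamma$. Apply Theorem 5 conditionally on $H$, with $\alpha=1/8$.

For $q=0$, consider two non-equivalent models at distance at most $c_0$. Applying Theorem 4 in both directions gives source components $C$ of $G$ and $C'$ of $G'$. A node of $C$ has a $G'$-parent outside $C$, so $C\neq C'$. By Lemma 11 they are disjoint, and one of them has at most $d/2$ nodes. Theorem 4(3) and (8) now show that any two non-equivalent members of $\mathcal M$ are at distance at least $c\beta^{-d/2}$. Apply (7) with $\eta$ equal to half this distance. ∎

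### B.3 Upper bound in Theorem 8

Set

$$L=\lceil B^{-1}\log(8\Delta^2d)\rceil,\qquad\eta=c_0\min\{1,\beta-1\}\beta^{-L}.$$

Let $\mathcal F$ be the set of models in $\mathcal M$ at distance less than $\eta/2$ from $S$. By (7), the stated sample size puts the true model in $\mathcal F$ with probability at least $7/8$. Condition on data for which this holds.

Let $\mathcal A$ consist of the pairs $(a,C)$ such that, in some member of $\mathcal F$, the set $C$ is a source component with more than $L$ nodes and $a\notin C$ is a moral neighbor of one of its nodes. By Lemma 11, distinct sets $C$ arising here are disjoint, and all members have the same moral neighbors. Hence $|\mathcal A|\leq\Delta^2d$.

Fix $(a,C)\in\mathcal A$, and apply Lemma 11(1) with the true graph in the role of $G'$. In the true graph, one node of $C$ is an ancestor of all the others, and only that node can have parents outside $C$. So $a$ has a trek either to every node of $C$ or to none. The indicators $\mathbf 1\{\{a,z\}\in H\}$ for $z\in C$ are therefore independent with a common mean, $p$ or $q$.

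Declare $(a,C)$ trek-free if these indicators have larger likelihood under $q$ than under $p$. The error probability is at most the sum over outcomes of the smaller likelihood. Bounding the smaller likelihood by the geometric mean gives $e^{-B|C|}$. All decisions are thus correct with probability at least $7/8$.

Output any member of $\mathcal F$ that respects the declarations. If the decisions are correct, the true model qualifies. For a non-equivalent member, Theorem 4 gives $a,b,C$, and part 3 together with (8) forces $|C|>L$. Then $(a,C)\in\mathcal A$ was declared trek-free, which excludes that member. ∎

## Appendix C: Examples and Lower Bounds

### C.1 Proof of Proposition 2

In a triangle-free source component, (C1) shows that each edge is a whole family. Thus (M3) holds in both parts, and it remains to check (M2).

Rescale so that $\sigma_j=1$. Fix a subfamily $T$ with head $h$ and a set $R\supseteq T$. Put

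$$A=V\setminus R,\qquad r=e_h-\sum_i\theta_{ih}e_i,\qquad F=K^V-rr^\top.$$

The matrix $F+e_he_h^\top$ is the precision matrix of the model with the edges into $h$ deleted. Since $h\notin A$, the conditional covariance of $X_A$ given $X_R$ in that model is $F_{AA}^{-1}$. Minimizing the quadratic form of $K^V$ over the coordinates in $A$ gives

$$K^R=\bar F+\bar r\bar r^\top/N,\tag{9}$$

where

$$\bar F=F_{RR}-F_{RA}F_{AA}^{-1}F_{AR},\qquad\bar r=r_R-F_{RA}F_{AA}^{-1}r_A,\qquad N=1+r_A^\top F_{AA}^{-1}r_A.$$

Here $N-1$ is the conditional variance of $\sum_i\theta_{ih}X_i$ given $X_R$ after the deletion. Conditioning only on $X_{T\setminus h}$ cannot decrease it, and the deletion does not change the law of the parents of $h$. Hence $N\leq s(T)$.

*Part 1.* In a forest, the deletion places the members of $\operatorname{fa}(h)$ in different connected pieces, and $F$ is block diagonal along these pieces. For distinct $y,z\in T$, this gives $\bar F_{yz}=0$, $\bar r_y=r_y$ and $\bar r_z=r_z$. So $|K^R_{yz}|\geq\theta_0^2/s(T)$.

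*Part 2.* We may assume $y\neq h$ and $\tau<1/4$. The quantities $\bar F$, $N$, $\bar r_z$ and $\bar r_y-r_y$ do not depend on $\theta_{yh}$. Condition on all other weights. If $|\bar r_z|>\sqrt\tau$, then (9) shows that $|NK^R_{yz}|<\tau$ has probability at most $2m_0\sqrt\tau$.

If $z\neq h$, then $\mathbb P(|\bar r_z|\leq\sqrt\tau)\leq2m_0\sqrt\tau$. If $z=h$, write

$$\bar r_h=1+\sum_{i\in A\cap\operatorname{pa}(h)}g_i\theta_{ih},$$

where $g$ depends only on $F$. If all $|g_i|\leq1/(2\beta)$, then $|\bar r_h|\geq1/2$. Otherwise, the conditional density of $\bar r_h$ given $F$ is at most $2\beta m_0$.

Each tuple $(h,R,y,z)$ thus fails with probability at most $6\beta m_0\sqrt\tau$. There are at most $(\Delta+1)^2d^{2\Delta+1}$ tuples, and a union bound finishes the proof. ∎

### C.2 Proof of Lemma 3

The skeleton is a tree of maximum degree three, and $(1+\beta^2)^{-1}\leq t_i\leq\beta^{-2}$. The normalized weights along the first arm equal $\beta$. Those into $\tilde b_L$ have absolute values $1$ and $\beta-1$. The remaining ones are $\beta\sqrt{t_{L-1}}$ and $\beta\sqrt{t_it_{i+1}}$, which lie in $[1/(2\beta),1]$. So (M1) holds and Proposition 2(1) applies.

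The chain $(b_i)$ has backward transitions $b_i\mid b_{i+1}\sim\mathcal N(\beta t_ib_{i+1},t_i)$, which are the transitions of the second arm. The conditional law of all variables given $(a,b_L,\tilde b_L)$ is therefore unchanged by mirroring, and it suffices to compare these three variables.

Use the coordinates $a$, $\xi=b_L+\tilde b_L-(\beta-1)a$ and $b_L$. In both models, $a$ and $\xi$ are independent standard Gaussians. Given them, $b_L$ is Gaussian with variance $v_L$. Its mean is $0$ in one model and $(\beta-1)a+\xi$ in the other. Since $v_L\geq\beta^{2L-2}$, the divergence is

$$\frac{(\beta-1)^2+1}{2v_L}\leq\frac{\beta^{4-2L}}2.\qquad∎$$

By Pinsker's inequality, the laws of $n$ observations from the two models satisfy

$$\operatorname{TV}\leq1/4\qquad\text{whenever }n\leq\beta^{2L-4}/4.\tag{10}$$

### C.3 Lower bounds in Theorems 6 and 8

We allow $p=0$ to treat both theorems together. Take $m=\lfloor d/(2L+1)\rfloor$ disjoint copies of (2), add isolated nodes, and mirror each copy independently with probability $1/2$. All resulting models lie in $\mathcal M$ by Proposition 2(1).

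Mirroring a copy changes the trek status only of its pairs $\{a,b_i\}$ and $\{a,\tilde b_i\}$. Call a copy *balanced* if $H$ contains equally many pairs of the two kinds. Each balanced pattern has the same probability under both orientations. The copies are balanced independently, each with probability

$$\pi_L=\sum_{j=0}^L\binom Lj^2(pq)^j\bigl((1-p)(1-q)\bigr)^{L-j}.$$

For $p=0$, this equals $(1-q)^L$. For $p>0$, the Cauchy–Schwarz inequality gives $\pi_L\geq e^{-2BL}/(L+1)$.

If $m\pi_L\geq2$, a balanced copy exists with probability at least $1-e^{-2}$. Given $H$ and all other orientations, the orientation of the first balanced copy is uniform. For $n$ as in (10), every estimator then has average error at least $(1-e^{-2})\cdot\frac38>\frac14$. Hence

$$m\pi_L\geq2\quad\Longrightarrow\quad n^*>\beta^{2L-4}/4.$$

For large $d$ and a sufficiently large constant $k$, the condition holds with

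$$
L=\begin{cases}
\lfloor(d-1)/2\rfloor,&p=q=0,\\
\lfloor\log(d/\log d)/\log\frac1{1-q}\rfloor-k,&p=0<q<1,\\
\lfloor\log(d/\log^2d)/(2B)\rfloor-k,&0<p<q\leq1.
\end{cases}
$$

These choices give the three corresponding lower bounds.

It remains to treat $p=0$ and $q=1$. Take the path $1\to\cdots\to d-1$ and add one edge $i\to d$, with all weights $1/2$ and unit error variances. The $d-1$ choices of $i$ give members of $\mathcal M$ with distinct skeletons. Node $1$ is an ancestor of every node, so $H$ is always empty. All variances are at most $4/3$, and the pairwise divergences are $\mathbb E(X_i-X_j)^2/8\leq2/3$. By Fano's inequality, the worst-case error is at least

$$1-\frac{2n/3+\log2}{\log(d-1)}.$$

This gives $n^*(d,1)\geq c_1\log d$. ∎

### C.4 Proof of Theorem 7

Let $m=\lceil2/(1-q)\rceil\leq3/(1-q)$ and $L=\lfloor(d/m-1)/2\rfloor$. The true model consists of $m$ copies of (2) and isolated nodes. Since $2L\geq(1-q)d/3-3$, the assumption on $n$ implies (10).

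With probability at least $1-e^{-2}$, some copy has $\{a,b_L\}\notin H$. Condition on such an $H$, and let $G'$ be obtained from the true graph $G$ by mirroring that copy. Its only new adjacency is $\{a,b_L\}$. The mask therefore admits every DAG equivalent to $G$ or to $G'$.

Let $E$ be the event that the best score in the class of $G$ is strictly smaller than the best score in the class of $G'$, and let $E'$ be the event with the classes exchanged. Write $\mathbb P$ and $\mathbb P'$ for the two laws of the data. Label invariance and (10) give

$$\mathbb P(E)=\mathbb P'(E')\leq\mathbb P(E')+\tfrac14\leq\tfrac54-\mathbb P(E).$$

Thus $\mathbb P(E)\leq5/8$. If $E$ fails, some minimizer lies outside the true class. This happens with overall probability at least $(1-e^{-2})\cdot\frac38>\frac14$. ∎
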